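# CLIQUE FACETS OF THE BIPARTITE BOOLEAN QUADRIC POLYTOPE AND THE SHORTEST VECTOR PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a family of facets of the bipartite Boolean quadric polytope, the *bipartite clique inequalities*. They restrict to Padberg's clique inequalities and, up to switching, include the $I_{mm22}$ Bell inequalities. We show that it is NP-complete to decide whether a point violates a relabelled $I_{mm22}$ inequality.

Our main result concerns the usual remedy for such hardness, which is to separate a larger family. Suppose that some family of valid inequalities implies all bipartite clique inequalities and can be separated in polynomial time. We prove that the gap shortest vector problem in dimension $d$, with factor $2\sqrt d$, is then in P. The same holds for the clique inequalities and for the cut inequalities of the Boolean quadric polytope. For that polytope, semidefinite programming limits the violation of a clique inequality to $1/8$. Any polynomial-time relaxation that lowers this limit by an inverse polynomial would approximate the length of a shortest lattice vector within a factor polynomial in the input size.

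*Key words and phrases.* Boolean quadric polytope, facets, separation, Bell inequalities, lattices.

## 1. Introduction

This paper concerns cutting planes for maximizing a bilinear function of $x\in\{0,1\}^m$ and $y\in\{0,1\}^n$. Writing $z_{i,j}$ for the product $x_iy_j$ leads to the constraints

$$x_i+y_j-z_{i,j}\le 1,\qquad z_{i,j}\le x_i,\qquad z_{i,j}\le y_j,\qquad z_{i,j}\ge 0. \tag{1.1}$$

They define the relaxation $\mathrm{BQP}^{m,n}_{LP}$. Its integer hull is the *bipartite Boolean quadric polytope* $\mathrm{BQP}^{m,n}$.

The corresponding object for a general quadratic function is the *Boolean quadric polytope*

$$\mathrm{QP}^n=\mathrm{conv}\{(u,v): u\in\{0,1\}^n,\ v_{i,j}=u_iu_j \text{ for } i<j\}.$$

Let $u(S)$ be the sum of $u$ over a set $S$. Let $v(E(S))$ and $v(S:T)$ be the sums of $v$ over the pairs inside $S$ and the pairs between $S$ and $T$. Padberg [14] proved that the *clique inequalities*

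$$\alpha u(S)-v(E(S))\le\binom{\alpha+1}{2},\qquad 1\le\alpha\le|S|-2, \tag{1.2}$$

define facets of $\mathrm{QP}^n$. So do the *cut inequalities*

$$-u(S)-v(E(S))+v(S:T)-v(E(T))\le 0, \tag{1.3}$$

where $S$ and $T$ are disjoint, $|S|\ge1$ and $|T|\ge2$. We call (1.2) *balanced* if $|S|=2\alpha+1$.

Sripratak, Punnen and Stephen [17] transferred (1.2) and (1.3) to $\mathrm{BQP}^{m,n}$ by rounding coefficients, and found that the results already follow from (1.1). They pointed instead to the odd-cycle inequalities and the $I_{mm22}$ Bell inequalities [4, 7] as candidates for branch-and-cut. This leaves two questions. What are the right bipartite forms of Padberg's inequalities? Can an efficient algorithm capture their strength?

For the first question, triangular elimination [3] turns facets of $\mathrm{QP}^n$ into bipartite facets, at the cost of a new vertex for every eliminated edge. We give explicit facets that use only $s-1$ vertices on each side for a clique of size $s$. Up to switching, the case $\alpha=1$ is the $I_{mm22}$ family and the balanced case is Gisin's $AS$ family [10].

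The second question is not settled by proving that separation is NP-hard. The clique inequalities of the stable set polytope are hard to separate, yet all of them hold on the theta body, over which one can optimize efficiently [11]. Passing to a larger family has also worked for several families of facets of $\mathrm{QP}^n$ [13]. Hardness results for membership in $\mathrm{QP}^n$ [15], or for particular classes of hypermetric inequalities [2], do not exclude this approach. Lee, Raghavendra and Steurer [12] used the balanced clique inequalities to prove lower bounds on semidefinite formulations. Such bounds do not apply to general separation algorithms.

We give an obstruction that applies to all algorithms. For a nonsingular matrix $B\in\mathbb Z^{d\times d}$, let $\lambda(B)$ be the Euclidean length of a shortest nonzero vector of the lattice $B\mathbb Z^d$. In the problem $\mathrm{GapSVP}_\gamma$, we are given $B$ and a rational $r>0$, and must distinguish

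$$\lambda(B)<r\qquad\text{from}\qquad\lambda(B)\ge\gamma r .$$

No polynomial-time algorithm is known for any factor $\gamma$ polynomial in $d$. The presumed hardness of this problem is a basis of lattice cryptography [16].

We show that polynomial-time separation of *any* valid family implying the balanced bipartite clique inequalities puts $\mathrm{GapSVP}_{2\sqrt d}$ in P (Corollary 4.2). The same is true of each of Padberg's two families. For his clique inequalities, even an inverse polynomial gain over semidefinite programming would approximate $\lambda(B)$ within a factor polynomial in the input size (Corollary 4.3). A reduction of the same kind from an NP-complete problem would give NP = coNP (Remark 4.4).

The connection between hypermetric inequalities, Delaunay polytopes and closest lattice vectors is classical [2, 9]. Aharonov and Regev [1] introduced the use of dual lattice vectors with bounded second moments as a certificate at factor $O(\sqrt d)$. We need a distribution with exactly prescribed moments and small support, and an encoding in which the violated inequality has the form (1.2). The closest result in spirit is due to Del Pia [8], who derives from lattice problems the hardness of 0-1 programming over polytopes of Chvátal rank one. There the polytope is part of the input. Here both the polytopes and their inequalities are fixed in advance.

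Section 2 presents the facets. Section 3 proves the facts about lattices that we need, and Section 4 gives the reduction. We write $t^+=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm.

## 2. A Family of Facet-defining Inequalities of $\mathrm{BQP}^{m,n}$

We use two facts from [17, Proposition 2.2 and Corollary 2.10]. The polytope $\mathrm{BQP}^{m,n}$ is full-dimensional. A facet-defining inequality remains facet-defining when rows and columns with zero coefficients are added.

*Switching* row $i$ replaces $x_i$ by $1-x_i$ and each $z_{i,j}$ by $y_j-z_{i,j}$. This is a symmetry of $\mathrm{BQP}^{m,n}$ and of $\mathrm{BQP}^{m,n}_{LP}$. Switching a column, or a variable of $\mathrm{QP}^n$, is defined in the same way.

### 2.1. Bipartite Clique Inequalities.

**Definition 2.1.** Let $\alpha\ge1$ and $s\ge2\alpha+1$ be integers. For $j=1,\dots,s$, put

$$a_j=(\alpha+1-j)^+,\qquad b_j=(\alpha+j-s)^+,\qquad c_j=\alpha-a_j-b_j=\min\{\alpha,\,j-1,\,s-j\}.$$

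A *bipartite clique inequality* is the inequality

$$\sum_{j=1}^s\,(a_jx_j+b_jy_j+c_jz_{j,j})-\sum_{1\le i<j\le s}z_{i,j}\le\binom{\alpha+1}{2}, \tag{2.1}$$

or one obtained from it by relabelling rows and relabelling columns. It is *balanced* if $s=2\alpha+1$.

All coefficients in row $s$ and in column $1$ are zero. Thus (2.1) is an inequality for $\mathrm{BQP}^{s-1,s-1}$, with rows $1,\dots,s-1$ and columns $2,\dots,s$.

**Theorem 2.2.** *The inequality* (2.1) *defines a facet of $\mathrm{BQP}^{m,n}$ for all $m,n\ge s-1$.*

*Proof.* It suffices to treat $m=n=s-1$. Set $x_s=0$ and $t_j=x_1+\dots+x_j$, and let

$$\ell_j(x)=b_j+c_jx_j-t_{j-1}.$$

Note that $\ell_1=0$. The slack of (2.1) at a vertex is

$$F(x,y)=\binom{\alpha+1}{2}-\sum_j a_jx_j-\sum_j y_j\ell_j(x).$$

We first observe that

$$a_jx_j+\ell_j(x)^+=\begin{cases}(\alpha-t_{j-1})^+&\text{if }x_j=1,\\ (\alpha-s+j-t_{j-1})^+&\text{if }x_j=0.\end{cases}$$

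This is immediate unless $x_j=1$ and $a_j>0$. In that case it follows from $\ell_j=j-1-t_{j-1}\ge0$.

Hence the $k$-th one of $x$ contributes $(\alpha+1-k)^+$, and the $k$-th zero contributes $(\alpha-s+k)^+$. If $x$ has $t\ge\alpha$ ones, the positive contributions are $\alpha,\dots,1$. If $t<\alpha$, the ones contribute $\alpha,\dots,\alpha-t+1$ and the zeros contribute $1,\dots,\alpha-t$. The total is always $\binom{\alpha+1}{2}$, so

$$F(x,y)=\sum_j\big(\ell_j(x)^+-y_j\ell_j(x)\big)\ge0. \tag{2.2}$$

This proves validity, and shows that every $x$ extends to a zero of $F$.

Now let $F'=h(x)-\sum_{j\ge2}y_j\ell_j'(x)$, with $h$ and the $\ell'_j$ affine, vanish at all zeros of $F$. We must show that $F'$ is a multiple of $F$. We follow the usual method of exploiting ties; compare [19, Proposition 4]. If $\ell_j(x)=0$, then by (2.2) we may flip $y_j$ without changing $F$. Therefore $\ell_j'(x)=0$ whenever $\ell_j(x)=0$.

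**Case 1: $2\le j\le\alpha+1$.** Here $\ell_j=\sum_{i<j}(x_j-x_i)$, which vanishes whenever $x_1=\dots=x_j$. It follows that $\ell'_j=\sum_{i<j}\kappa_{i,j}(x_j-x_i)$ for some numbers $\kappa_{i,j}$.

**Case 2: $\alpha+2\le j\le s-1$.** Here $\ell_j$ vanishes when $(x_j,t_{j-1})$ is $(1,\alpha)$ or $(0,b_j)$. So $\ell'_j$ does not depend on any $x_i$ with $i>j$. Since $1\le\alpha\le j-2$, exchanging a one and a zero shows that $x_1,\dots,x_{j-1}$ have a common coefficient $-\kappa_j$ in $\ell'_j$. Then $\ell_j'-\kappa_j\ell_j$ depends only on $x_j$ and vanishes for both of its values. Thus $\ell'_j=\kappa_j\ell_j$.

**Case 3: $j=s$.** Here $\ell_s=\alpha-t_{s-1}$, and the same exchange gives $\ell'_s=\kappa_s\ell_s$.

After subtracting $\kappa_sF$ from $F'$, we may assume $\kappa_s=0$. Given $x$, choose $y$ with $F(x,y)=0$, taking $y_j=x_j$ in Case 1. We obtain

$$h(x)=\sum_{i<j\le\alpha+1}\kappa_{i,j}\,x_j(1-x_i)+\sum_{j=\alpha+2}^{s-1}\kappa_j\,\ell_j(x)^+ .$$

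Suppose that some $\kappa_j$ in the second sum is nonzero, and take the largest such $j$. No other term depends on $x_j$. Changing $x_j$ from $0$ to $1$ changes $h$ by $\kappa_jc_j\ne0$ when $t_{j-1}=0$, and by $0$ when $t_{j-1}=\alpha$. This is impossible because $h$ is affine.

So the second sum vanishes. As $h$ has no quadratic terms, all $\kappa_{i,j}$ vanish too. Hence $F'=0$. □

### 2.2. Relation to Known Families.

For a point $(u,v)$ in the space of $\mathrm{QP}^n$, define its *diagonal image* $(x,y,z)$ by

$$x=y=u,\qquad z_{i,i}=u_i,\qquad z_{i,j}=z_{j,i}=v_{i,j}\quad(i<j).$$

**Proposition 2.3.** *The diagonal image of a point of $\mathrm{QP}^n$ lies in $\mathrm{BQP}^{n,n}$. For every $(u,v)$, the slack of* (2.1) *at the diagonal image equals the slack of* (1.2) *at $(u,v)$, where $S=\{1,\dots,s\}$.*

*Proof.* The map is linear and sends vertices to vertices. The second statement follows from $a_j+b_j+c_j=\alpha$. □

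Switching all of $S$ in (1.2) replaces $\alpha$ by $|S|-1-\alpha$. Switching $S$ in (1.3) gives a clique inequality on $S\cup T$. Thus every clique or cut inequality is the diagonal restriction of a switching of one of the facets (2.1).

For $\alpha=1$, inequality (2.1) reads

$$x_1+y_s+\sum_{j=2}^{s-1}z_{j,j}-\sum_{i<j}z_{i,j}\le1. \tag{2.3}$$

Switching all rows and reversing the order of the columns gives the $I_{mm22}$ inequality with $m=s-1$, in the form [17, (2.1)]. This case of Theorem 2.2 is due to Avis and Ito [4].

For $s=2\alpha+1$, put $C_{i,j}=4z_{i,j}-2x_i-2y_j+1$. Then (2.1) becomes

$$\sum_j\min\{j-1,s-j\}\,C_{j,j}-\sum_{i<j}C_{i,j}\le\alpha(\alpha+1). \tag{2.4}$$

Up to relabelling and switching, this is the inequality $AS_{2\alpha}$ of Gisin [10].

### 2.3. Separation of Bell Inequalities.

**Proposition 2.4.** *It is NP-complete to decide whether a rational point of $\mathrm{BQP}^{n,n}_{LP}$ violates an $I_{mm22}$ inequality for some $m\le n$ and some relabelling of the rows and of the columns.*

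*Proof.* Membership in NP is clear. The case $m=1$ is among the constraints (1.1). After switching all rows, we may therefore work with (2.3).

Let $H$ be a graph on $\{1,\dots,n\}$ and let $K\ge3$. Put $\theta=4/(2K^2-1)$ and $p=(K-\frac12)\theta$. Set $x_i=y_i=z_{i,i}=p$. For $i\ne j$, set $z_{i,j}=\theta$ if $ij$ is an edge of $H$, and $z_{i,j}=2\theta$ otherwise. This point satisfies (1.1), since $2\theta\le p$ and $2p-\theta\le1$.

The left side of a relabelled copy of (2.3) adds $s$ terms, each at most $p$. It subtracts $\binom s2$ terms, each at least $\theta$. Its value is therefore at most

$$sp-\binom s2\theta=1+\frac\theta4-\frac\theta2(s-K)^2 .$$

A term that does not attain its bound misses it by at least $\theta/2$. So the inequality is violated exactly when $s=K$ and all terms attain their bounds.

In that case, row $j$ and column $j$ of (2.3) carry the same vertex of $H$ for $2\le j\le s-1$. These vertices, together with those of row $1$ and column $s$, are pairwise adjacent. Conversely, every clique of size $K$ gives a violated inequality. This is a reduction from the clique problem. □

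## 3. Basic Properties of Lattices

For a lattice $\Gamma\subset\mathbb R^D$ of rank $D$, the dual lattice is

$$\Gamma^*=\{w\in\mathbb R^D:\langle w,g\rangle\in\mathbb Z\text{ for all }g\in\Gamma\}.$$

We call $\Gamma$ *sparse* if $\|g\|_\infty\ge1$ for every nonzero $g\in\Gamma$. For a positive definite matrix $A$, we write $\|w\|_A^2=w^TAw$.

### 3.1. Distributions with Prescribed Moments.

The first lemma is a transference inequality. Its proof follows the Fourier-analytic approach of Banaszczyk [5], with a compactly supported test function of the kind used for packing bounds [6].

**Lemma 3.1.** *Let $\Gamma$ be sparse and let $A$ be positive definite. For every $o\in\mathbb R^D$ there is $w\in\Gamma^*$ with $\|w-o\|_A^2\le\frac14\operatorname{tr}A$.*

*Proof.* Let $f(t)=\prod_{k=1}^D\sqrt2\cos(\pi t_k)$ on the cube $(-\frac12,\frac12)^D$, and let $f=0$ elsewhere. This function is Lipschitz, and

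$$\int f^2=1,\qquad\int\partial_kf\,\partial_lf=\pi^2\delta_{k,l}.$$

Since $\Gamma$ is sparse, the cube lies in a fundamental domain of $\Gamma$. The functions $e^{2\pi\mathrm i\langle q,t\rangle}$ with $q\in\Gamma^*-o$ form an orthogonal basis of $L^2$ on this domain, and each has squared norm $\det\Gamma$.

By Parseval's identity, the numbers $|\hat f(q)|^2/\det\Gamma$ form a probability distribution on $\Gamma^*-o$. The Fourier transform of $\partial_kf$ is $2\pi\mathrm i\,q_k\hat f(q)$. A second use of Parseval's identity therefore gives $\mathbb E[qq^T]=\frac14I$. Hence $\mathbb E\|q\|_A^2=\frac14\operatorname{tr}A$, and some $q$ has the required property. □

**Lemma 3.2.** *Let $\Gamma$ be sparse and let $A$ be positive definite. For every $q\in\mathbb R^D$ there is a random vector $e$ with $q+e\in\Gamma^*$ such that*

$$\mathbb E e=0,\qquad\mathbb E\|e\|_A^2\le\tfrac14\operatorname{tr}A,\qquad\text{and always }\ \|e\|_A^2\le\operatorname{tr}A .$$

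*Proof.* The Delaunay polytopes of a lattice cover the space [9, Chapter 13]. That is, there is a point $o$ such that $q$ is a convex combination of the points of $\Gamma^*$ nearest to $o$ in the norm $\|\cdot\|_A$. Their common distance $r$ from $o$ satisfies $r^2\le\frac14\operatorname{tr}A$ by Lemma 3.1.

Choose $q+e$ according to this convex combination. Then $\mathbb Ee=0$ and $\mathbb E\|e\|_A^2=r^2-\|q-o\|_A^2\le r^2$. Both $q$ and $q+e$ lie within distance $r$ of $o$, so $\|e\|_A\le2r$. □

The reduction must write down the moments of a distribution without being able to sample from it. The next theorem makes this possible.

**Theorem 3.3.** *Let $\Gamma\subset\mathbb R^D$ be sparse and let $\bar w\in\mathbb R^D$. There is a distribution on*

$$\{w\in\Gamma^*:\|w-\bar w\|\le3\sqrt D\}$$

*whose mean is $\bar w$ and whose covariance matrix is exactly $I$.*

*Proof.* Consider all distributions on this finite set with mean $\bar w$. Their covariance matrices form a polytope $\mathcal K$. Suppose that $I\notin\mathcal K$. Then some nonzero symmetric matrix $M$ satisfies

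$$\operatorname{tr}(M\Sigma)>\operatorname{tr}M\qquad\text{for all }\Sigma\in\mathcal K. \tag{3.1}$$

If $\mathcal K$ is empty, any nonzero $M$ will do.

Split $M=M_+-M_-$ into its positive and negative parts, with traces $\tau_+$ and $\tau_-$. Put

$$A=M_++\frac{\tau_++\tau_-}{D}\,I .$$

Then $A$ is positive definite, $A\succeq M$, and $\operatorname{tr}A=2\tau_++\tau_-$.

Let $f_1,\dots,f_k$ be orthonormal eigenvectors for the negative eigenvalues of $M$. Let $\eta=\sqrt2\sum_l\pm f_l$, with independent uniform signs. Given $\eta$, choose $e$ by Lemma 3.2 for the point $q=\bar w+\eta$. Then $w=\bar w+\eta+e$ lies in $\Gamma^*$ and has mean $\bar w$. Moreover,

$$\|\eta\|^2\le2D,\qquad\|e\|^2\le\frac{D\operatorname{tr}A}{\tau_++\tau_-}\le2D .$$

So $\|w-\bar w\|\le3\sqrt D$, and the covariance matrix $\Sigma$ of $w$ belongs to $\mathcal K$. Since $\mathbb E[e\mid\eta]=0$,

$$\operatorname{tr}(M\Sigma)=\mathbb E[\eta^TM\eta]+\mathbb E[e^TMe]\le-2\tau_-+\tfrac14(2\tau_++\tau_-)\le\tau_+-\tau_-=\operatorname{tr}M .$$

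This contradicts (3.1). □

### 3.2. Short Generators.

A short vector of $B\mathbb Z^d$ may be a combination of exponentially long basis vectors with exponentially large coefficients. A clique inequality can only represent numbers in unary. We remove both kinds of large numbers by the standard device of digits and carries.

**Lemma 3.4.** *Given a nonsingular $B\in\mathbb Z^{d\times d}$ and a positive integer $\rho$, one can compute in polynomial time a rational $D\times N$ matrix $G$ of rank $D\ge d$, with entries in $[-2,2]$, such that the following hold.*

(i) *If every nonzero $\xi\in B\mathbb Z^d$ has $\|\xi\|_\infty\ge\rho$, then the lattice $G\mathbb Z^N$ is sparse.*

(ii) *If $\xi\in B\mathbb Z^d$ and $\|\xi\|_\infty<\rho$, then $(\xi/\rho,0)=Gk$ for some $k\in\mathbb Z^N$ with $\|k\|_\infty\le N$.*

*Proof.* Let $H=\lfloor\log_2\rho\rfloor$. Let $J\ge0$ be the least integer such that $2^J$ is at least $\rho$ times the largest absolute row sum of $B^{-1}$. For $\zeta=(p_0,\dots,p_J,q_0,\dots,q_H)$, with each block in $\mathbb R^d$, put

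$$\beta(\zeta)=\sum_j2^jp_j,\qquad\xi(\zeta)=\sum_h2^hq_h,\qquad M\zeta=B\beta(\zeta)-\xi(\zeta).$$

Expand the integer matrix $M$ as $\sum_{l=0}^{T-1}2^lM_l$, where each $M_l$ has entries in $\{0,\pm1\}$ and $T$ is polynomially bounded. Introduce variables $\gamma_1,\dots,\gamma_{T-1}\in\mathbb R^d$, and set $\gamma_0=\gamma_T=0$. Let $G$ be the matrix of the map

$$(\zeta,\gamma)\longmapsto\big(\xi(\zeta)/\rho,\ e_0,\dots,e_{T-1}\big),\qquad e_l=M_l\zeta+\gamma_l-2\gamma_{l+1}.$$

Its entries lie in $[-2,2]$, because $2^H\le\rho$. The carries telescope, so

$$\sum_l2^le_l=B\beta(\zeta)-\xi(\zeta). \tag{3.2}$$

The map is onto over the reals. Indeed, given values for $\xi$ and the $e_l$, choose $\zeta$ with $\xi(\zeta)=\xi$ that satisfies (3.2). Then solve the equations for $e_0,\dots,e_{T-2}$ successively for the carries. The last equation follows from (3.2). Since $G$ is rational, $G\mathbb Z^N$ is a lattice of rank $D$.

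For (i), take integral $(\zeta,\gamma)$ with nonzero image. If some $e_l$ is nonzero, the image has a nonzero integer coordinate. Otherwise (3.2) shows that $\xi(\zeta)$ is a nonzero vector of $B\mathbb Z^d$, so $\|\xi(\zeta)/\rho\|_\infty\ge1$.

For (ii), write $\xi=B\beta$. Then $\|\beta\|_\infty\le2^J$ and $\|\xi\|_\infty<2^{H+1}$. Signed binary expansions give a vector $\zeta$ with entries in $\{0,\pm1\}$ such that $\beta(\zeta)=\beta$ and $\xi(\zeta)=\xi$. As $M\zeta=0$, we may set

$$\gamma_l=\sum_{j<l}2^{j-l}M_j\zeta=-\sum_{j\ge l}2^{j-l}M_j\zeta .$$

The first expression gives $\|\gamma_l\|_\infty\le N$, and the second shows that $\gamma_l$ is integral. All $e_l$ vanish, so $k=(\zeta,\gamma)$ is as required. □

## 4. Families of Valid Inequalities that Imply the Clique Inequalities

A point $(u,v)$ defines a linear functional $L$ on the polynomials of degree at most two in formal variables $U_1,\dots,U_n$, by

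$$L(1)=1,\qquad L(U_i)=L(U_i^2)=u_i,\qquad L(U_iU_j)=v_{i,j}.$$

The point lies in $\mathrm{QP}^n$ exactly when $L$ is the expectation of a distribution on $\{0,1\}^n$. We call the point *semidefinite* if $L(f^2)\ge0$ for every affine $f$.

The *violation* of an inequality at a point is its left side minus its right side. Expanding the square shows that the violation of (1.2) is

$$\frac18-\frac12L\Big(\big(U(S)-\alpha-\tfrac12\big)^2\Big). \tag{4.1}$$

Likewise, the violation of (1.3) is

$$\frac18-\frac12L\Big(\big(U(T)-U(S)-\tfrac12\big)^2\Big). \tag{4.2}$$

At a semidefinite point, both are at most $1/8$.

### 4.1. The Reduction.

**Theorem 4.1.** *Given a nonsingular $B\in\mathbb Z^{d\times d}$ and a positive integer $\rho$, one can compute in deterministic polynomial time an integer $n$ and a rational semidefinite point $(u,v)$ in the space of $\mathrm{QP}^n$ with the following properties.*

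(i) *If $\lambda(B)\ge\rho\sqrt d$, then $(u,v)\in\mathrm{QP}^n$.*

(ii) *If $\lambda(B)<\rho$, then some balanced clique inequality and some cut inequality each have violation exactly*

$$\frac18-\frac{\lambda(B)^2}{2\rho^2}.$$

*Proof.* Let $g_1,\dots,g_N$ be the columns of the matrix $G$ of Lemma 3.4, and let $\Gamma=G\mathbb Z^N$. Note that $\|g_a\|\le2\sqrt D$.

For $i=1,\dots,d$, let $\bar w_i\in\mathbb Q^D$ consist of $\rho/2$ times row $i$ of $B^{-1}$, followed by zeros. Then

$$\langle\bar w_i,(B\beta/\rho,0)\rangle=\beta_i/2\qquad\text{for all }\beta\in\mathbb Z^d. \tag{4.3}$$

For indices $h=(i,a)$ and $h'=(i',a')$ in $\{1,\dots,d\}\times\{1,\dots,N\}$, define

$$\mu_h=6D+\langle\bar w_i,g_a\rangle-\lfloor\langle\bar w_i,g_a\rangle\rfloor,\qquad\Sigma_{h,h'}=\delta_{i,i'}\langle g_a,g_{a'}\rangle .$$

Put $R=12D+1$. For each $h$, take formal bits $W_{h,1},\dots,W_{h,R}$. Define a functional $L$ on polynomials of degree at most two in these bits by $L(1)=1$ and

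$$\begin{aligned}
L(W_{h,r})=L(W_{h,r}^2)&=\frac{\mu_h}{R},\\
L(W_{h,r}W_{h,r'})&=\frac{\mu_h^2+\Sigma_{h,h}-\mu_h}{R(R-1)}&&(r\ne r'),\\
L(W_{h,r}W_{h',r'})&=\frac{\mu_h\mu_{h'}+\Sigma_{h,h'}}{R^2}&&(h\ne h').
\end{aligned}\tag{4.4}$$

The sums $Z_h=\sum_rW_{h,r}$ then satisfy

$$L(Z_h)=\mu_h,\qquad L\big((Z_h-\mu_h)(Z_{h'}-\mu_{h'})\big)=\Sigma_{h,h'}. \tag{4.5}$$

Let $U_1,\dots,U_n$ be the following list of affine forms:

- $N$ copies of each $W_{h,r}$;
- $N$ copies of each $1-W_{h,r}$;
- $2N^2R+2$ copies of each of the constants $0$ and $1$.

Set $u_j=L(U_j)$ and $v_{j,j'}=L(U_jU_{j'})$. This point is computable in polynomial time. Every form in the list satisfies $L(U_j^2)=L(U_j)$. Hence the functional of $(u,v)$ is obtained by substituting these forms into $L$.

**Claim 1.** *The point $(u,v)$ is semidefinite.*

By (4.4), the covariance of $W_{h,r}$ and $W_{h',r'}$ under $L$ is

$$\frac{\Sigma_{h,h'}}{R^2}+\delta_{h,h'}\,\frac{\mu_h(R-\mu_h)-\Sigma_{h,h}}{R(R-1)}\Big(\delta_{r,r'}-\frac1R\Big).$$

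We have $\Sigma\succeq0$ and $\mu_h(R-\mu_h)\ge36D^2\ge\Sigma_{h,h}$. So both summands define positive semidefinite matrices, and the claim follows.

**Claim 2.** *Statement* (i) *holds.*

If $\lambda(B)\ge\rho\sqrt d$, every nonzero vector of $B\mathbb Z^d$ has a coordinate of absolute value at least $\rho$. So $\Gamma$ is sparse by Lemma 3.4.

Theorem 3.3 gives independent random vectors $w_1,\dots,w_d\in\Gamma^*$, where $w_i$ has mean $\bar w_i$ and covariance $I$, and $\|w_i-\bar w_i\|\le3\sqrt D$. For $h=(i,a)$, let

$$\hat Z_h=\mu_h+\langle w_i-\bar w_i,g_a\rangle .$$

This number is an integer because $w_i\in\Gamma^*$. It lies between $0$ and $R$ because $|\langle w_i-\bar w_i,g_a\rangle|\le6D$. The vector $\hat Z$ has mean $\mu$ and covariance $\Sigma$.

Given $\hat Z$, choose independently for each $h$ a uniformly random subset of $\{1,\dots,R\}$ of size $\hat Z_h$. Let $(W_{h,r})_r$ be its characteristic vector. These random bits have exactly the moments (4.4). Thus $(U_1,\dots,U_n)$ is a random 0-1 vector with moments $(u,v)$, and the claim follows.

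**Claim 3.** *Statement* (ii) *holds.*

Let $\xi=B\beta$ be a shortest nonzero lattice vector. Some $\beta_i$ is odd, since otherwise $\xi/2$ would be in the lattice. Fix this $i$. By Lemma 3.4, $(\xi/\rho,0)=Gk$ for an integer vector $k$ with $\|k\|_\infty\le N$.

Form a set $S_0$ of positions in the list as follows. For every $a$ and $r$, take $k_a$ copies of $W_{(i,a),r}$ if $k_a\ge0$, and $|k_a|$ copies of $1-W_{(i,a),r}$ otherwise. Then $|S_0|\le N^2R$, and $U(S_0)$ differs from $\sum_ak_aZ_{(i,a)}$ by an integer constant. By (4.3) and (4.5),

$$L(U(S_0))\equiv\langle\bar w_i,Gk\rangle=\frac{\beta_i}{2}\equiv\frac12\pmod1 .$$

By (4.5), the variance of $U(S_0)$ under $L$ is $\|Gk\|^2=\lambda(B)^2/\rho^2$.

It remains to balance the set. Let $\Delta=2L(U(S_0))-|S_0|$. This is an integer, and $|\Delta|\le|S_0|$ because all $u_j$ lie in $[0,1]$. Add $\Delta$ zeros to $S_0$ if $\Delta\ge0$, and $|\Delta|$ ones otherwise. Then add one more zero and one more one. The resulting set $S$ satisfies $|S|=2L(U(S))$, and this number is odd and at least $3$. Writing $|S|=2\alpha+1$, we get

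$$L\Big(\big(U(S)-\alpha-\tfrac12\big)^2\Big)=\frac{\lambda(B)^2}{\rho^2}.$$

By (4.1), the balanced clique inequality on $S$ has the stated violation.

Finally, $\alpha\le N^2R+1$, and $S$ uses at most $N^2R+1$ ones. So there is a set $S'$ of $\alpha$ ones disjoint from $S$. By (4.2), the cut inequality with $(S',S)$ in place of $(S,T)$ has the same violation. □

### 4.2. Consequences for Separation.

By a *family* we mean a set of valid inequalities for each $n$. It may be infinite, and its coefficients are unrestricted. A family *implies* an inequality if every point that satisfies the family satisfies the inequality. It is *tractable* if one can decide in polynomial time whether a given rational point violates one of its members. Every family with a polynomial-time separation algorithm is tractable.

**Corollary 4.2.** *The problem $\mathrm{GapSVP}_{2\sqrt d}$ is in* P *if there is a tractable family of any one of the following kinds:*

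(i) *a family for $\mathrm{BQP}^{n,n}$ that implies all balanced bipartite clique inequalities;*

(ii) *a family for $\mathrm{QP}^n$ that implies all balanced clique inequalities;*

(iii) *a family for $\mathrm{QP}^n$ that implies all cut inequalities;*

(iv) *a family for the cut polytope of $K_n$ that implies all odd clique inequalities $\delta(E(S))\le\alpha(\alpha+1)$, where $|S|=2\alpha+1$.*

*Proof.* Let $(B,r)$ be an instance. After scaling, we may assume that $\rho=2r$ is an integer. Compute $(u,v)$ by Theorem 4.1.

If $\lambda(B)\ge2\sqrt d\,r$, then $(u,v)\in\mathrm{QP}^n$, so it satisfies every valid inequality. If $\lambda(B)<r=\rho/2$, the violation in Theorem 4.1(ii) is positive. The point then violates a member of any family as in (ii) or (iii). One call to the decision algorithm distinguishes the two cases.

For (i), use the diagonal image of $(u,v)$ and Proposition 2.3. For (iv), use the point $\delta_{i,j}=u_i+u_j-2v_{i,j}$. This map sends $\mathrm{QP}^n$ into the cut polytope of $K_n$, and $\delta(E(S))=2\alpha u(S)-2v(E(S))$ when $|S|=2\alpha+1$. □

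One might settle for satisfying the clique inequalities approximately. The semidefinite constraints form a tractable family that limits their violation to $1/8$. Even a slight improvement on this bound has a similar consequence.

**Corollary 4.3.** *Let $\kappa>0$ be fixed. Suppose that there is a tractable family for $\mathrm{QP}^n$ such that, for all large $n$, every point satisfying the family violates each clique inequality by at most $\frac18-n^{-\kappa}$. Then $\lambda(B)$ can be approximated in polynomial time within a factor polynomial in the encoding length of $B$.*

*Proof.* Apply Theorem 4.1 for $\rho=1,2,4,\dots$, and test each point against the family. Let $n_\rho$ be the value of $n$ used for $\rho$. It is polynomial in $\log\rho$ and the encoding length of $B$. By adding zeros to the list of forms, we may assume that it is large enough for the hypothesis to apply.

If the point satisfies the family, Theorem 4.1(ii) gives $\lambda(B)\ge\rho\,n_\rho^{-\kappa/2}$. Hence some point fails the test after polynomially many steps.

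Let $\rho$ be the first value for which this happens. Theorem 4.1(i) gives $\lambda(B)<\rho\sqrt d$. If $\rho=1$, we also have $\lambda(B)\ge1$. Otherwise the previous test gives $\lambda(B)\ge\frac\rho2\,n_{\rho/2}^{-\kappa/2}$. In both cases the ratio of the two bounds is polynomial. □

**Remark 4.4.** Theorem 4.1 distinguishes points of $\mathrm{QP}^n$ from points that violate a clique inequality. Both properties have short certificates: a convex combination of polynomially many vertices for the first, and a pair $(S,\alpha)$ for the second. A polynomial-time many-one reduction from an NP-complete language to this pair of cases would therefore give NP = coNP. This is why we start from a problem with certificates on both sides [1].

**Remark 4.5.** At the diagonal image of our point, the matrix $C$ in (2.4) is positive semidefinite with unit diagonal. By Tsirelson's theorem [18], a matrix of inner products of unit vectors is a quantum correlation matrix. It is therefore at least as hard as $\mathrm{GapSVP}_{2\sqrt d}$ to distinguish local correlation matrices from quantum correlation matrices that violate an inequality (2.4).

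## 5. Conclusion

Padberg's clique and cut inequalities have facet-defining counterparts in the bipartite setting. If $\mathrm{GapSVP}_{2\sqrt d}$ is not in P, no polynomial-time separation routine can enforce all of them, whatever other valid inequalities it uses. The results are summarized below.

- **Bipartite clique inequalities (2.1):** facet-defining for $\mathrm{BQP}^{m,n}$ whenever $\alpha\ge1$, $s\ge2\alpha+1$ and $m,n\ge s-1$.
- **$I_{mm22}$ Bell inequalities (2.3):** deciding whether a relabelled copy is violated is NP-complete, even on $\mathrm{BQP}^{n,n}_{LP}$.
- **Balanced bipartite clique inequalities (2.4):** implied by no tractable family, unless $\mathrm{GapSVP}_{2\sqrt d}$ is in P.
- **Clique and cut inequalities (1.2) and (1.3):** the same conclusion holds for each family. For clique inequalities, an inverse polynomial improvement of the bound $1/8$ would approximate $\lambda(B)$ within a factor polynomial in the input size.

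The reduction uses inequalities in which $\alpha$ grows with the input. We do not know whether the $I_{mm22}$ inequalities alone are implied by a tractable family.
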